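# Stability of Mini-Batch Lifted Proximal Operator Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the lifted proximal operator machine (LPOM), run on mini-batches, stays near weights that fit the data exactly. Its weight update uses the pseudo-inverse of the current batch of activations, so each layer projects the error in a different metric. For linear networks with at least two hidden layers, input dimension $d$ and batch size $b\le d-2$, we prove that all non-degenerate exact fits are stable *if and only if the direction of the input is that of a centered Gaussian vector*. For $b=d-1$, stability holds exactly when a certain geometric mean is a norm. No density or moment assumption is needed, and enlarging the penalties does not remove the instability. For ReLU networks, we find repelling exact fits on every finite training set in general position with positive linear labels. Finally, for every batch size below the sample size, we give a noiseless problem for a sigmoid network with two weights on which LPOM almost surely leaves a neighborhood of the unique solution, *for every choice of the penalties*. Full-batch LPOM converges locally on the same problem.

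## Introduction

Feed-forward neural networks are usually trained by stochastic gradient descent (SGD). Lifted methods offer an alternative. They treat the activations as variables, replace the forward pass by penalties, and alternate between activations and weights (Carreira-Perpiñán and Wang 2014). Li, Fang, and Lin (2019) introduced LPOM, whose objective is convex in each block of variables, and proved convergence results for its inner iterations.

Their outer iteration draws a new mini-batch, computes activations for it, and refits every layer to those activations. It has neither a learning rate nor a proximal term. Large penalties play the role of a small learning rate. Since the objective changes with the batch, descent on one batch does not imply convergence.

The most favorable case is that of noiseless data and weights close to an exact fit. An exact fit minimizes the objective of every batch, so it is a fixed point of every iteration. It is natural to ask: *for which data are these fixed points stable?*

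Our contributions are the following.

- We show that near an exact fit of a linear network, LPOM applies a weighted sum of oblique projections to the error, one per layer. The mean of this sum decides stability (Theorem 1).
- For every batch size below the input dimension, we determine the input distributions on which deep linear networks are stable (Theorem 2). Except at the largest such batch size, only Gaussian directions qualify.
- We show that the instability persists for nonlinear activations. It occurs for ReLU networks on finite training sets (Theorem 3). For a sigmoid network it affects the only solution, almost surely and for all penalties (Theorem 4).

## Related Work

Let $X^1\in\mathbb R^{d\times b}$ be a batch with labels $L$, and let $\phi$ be a non-decreasing activation function. With the least-square loss, and up to an additive constant, the LPOM objective is

$$
F(W,X)=\frac12\|X^n-L\|_F^2+\sum_{i=2}^n\mu_i\,\mathbf 1^TD(X^i,W^{i-1}X^{i-1})\mathbf 1. \tag{1}
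$$

Here $D(x,y)=\tilde g^*(x)+\tilde g(y)-xy$ acts element-wise, $\tilde g'=\phi$, and $\tilde g^*$ is the convex conjugate of $\tilde g$. Li, Fang, and Lin (2019) minimize over the weights by an accelerated form of

$$
W^i\leftarrow W^i-\frac1{\operatorname{Lip}(\phi)}\big(\phi(W^iX^i)-X^{i+1}\big)(X^i)^\dagger. \tag{2}
$$

Gu, Askari, and El Ghaoui (2020) use the same penalty, but add a proximal term to the weight problem when training on batches.

Convergence theorems for block coordinate descent on lifted models concern a fixed objective (Zhang and Brand 2017; Zeng et al. 2019; Li et al. 2022). Choromanska et al. (2019) prove local convergence of a stochastic alternating method that takes gradient steps. Zach and Estellers (2019) relate lifted training with large penalties to backpropagation.

The closest analysis is that of Alonso et al. (2022). They study predictive coding with batch size one and the normalized least-mean-squares rule, which is (2) for a linear layer. They recover implicit SGD when the penalties take particular values depending on the current activations. LPOM keeps its penalties fixed, and our results show that this difference matters.

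It is known that computing a preconditioner and a gradient from the same batch biases the update (Nayak et al. 2026). Goldshlager, Hu, and Lin (2026) show that squared volume sampling makes the mean step of subsampled natural gradient a preconditioned gradient step. Lorenz, Rose, and Schöpfer (2018) give convergence conditions for the Kaczmarz method with oblique projections. We know of no earlier necessary and sufficient condition on the data for the stability of a lifted method.

Our proof uses Kakutani's (1939) characterization of inner product spaces and the moment inequality of Sidel'nikov (1974). The conclusion resembles the characterizations of spherical laws by linear regression (Hardin 1982; Eaton 1986). Norms defined by geometric means were studied by Kalton et al. (2007).

## Mini-Batch LPOM near an Exact Fit

### The Iteration

We study LPOM with both of its stages solved exactly. One iteration consists of three steps.

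1. Draw a batch from a fixed distribution, independently of the past.
2. Minimize (1) over $\{X^i\}_{i=2}^n$.
3. Minimize (1) over $\{W^i\}_{i=1}^{n-1}$, choosing the minimizer nearest to the current weights.

For $\phi(y)=y$, the last step is a single application of (2).

An *exact fit* is a choice of weights with zero loss on the data. To allow arbitrarily small steps, we fix $\mu_i>0$ and use the penalties $\mu_i/\eta$, where $\eta>0$.

An exact fit $W_*$ is *attracting* if, for all $r,\delta>0$, there are $\eta_0>0$ and a neighborhood of $W_*$ with the following property. For $\eta\le\eta_0$ and any start in that neighborhood, with probability at least $1-\delta$ the iterates stay within distance $r$ of $W_*$ and converge linearly to an exact fit.

It is *repelling* if there are $r>0$ and an open set of starting points, with $W_*$ in its closure, from each of which the probability of leaving the $r$-ball around $W_*$ tends to one as $\eta\to0$. The two properties exclude each other.

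### Reformulation by Oblique Projections

Let $\phi(y)=y$, so that $D(x,y)=\frac12(x-y)^2$. Suppose that the hidden widths are at least $d$, the output is scalar, and the label of $x$ is $Tx$ for a row vector $T\ne0$. Put

$$
A_i=W^{i-1}\cdots W^1,\qquad B_i=W^{n-1}\cdots W^i,\qquad e=A_n-T,\qquad c_i=\frac{\|B_{i+1}\|^2}{\mu_{i+1}},
$$

with $A_1=I$ and $B_n=1$. We call $W$ *regular* if $A_1,\dots,A_{n-1}$ have rank $d$.

Let the columns of $Y$ be an orthonormal basis of the span of the batch. For $M\succ0$, define

$$
P_Y(M)=Y(Y^TMY)^{-1}Y^TM,\qquad P(M)=\mathbb E\,P_Y(M).
$$

Thus $P_Y(M)$ is the projection onto the span that is orthogonal in the metric $M$.

In the variables $R^i=X^i-W^{i-1}X^{i-1}$, the objective is

$$
\frac12\Big\|eX^1+\sum_{i=2}^nB_iR^i\Big\|^2+\sum_{i=2}^n\frac{\mu_i}{2\eta}\|R^i\|_F^2.
$$

Its minimizer is $R^i=-\bar\eta\,\mu_i^{-1}B_i^TeX^1$, where $\bar\eta=\eta/(1+\eta\sum_jc_j)$. Hence $X^i=\tilde A_iX^1$, with $\tilde A_i=A_i+O(\eta\|e\|)$ independent of the batch.

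For injective $A$ we have $X^1(AX^1)^\dagger=P_Y(A^TA)A^\dagger$. So near a regular exact fit, the weights change by

$$
\Delta W^i=R^{i+1}(X^i)^\dagger=-\frac{\bar\eta}{\mu_{i+1}}B_{i+1}^T\,e\,P_Y(\tilde A_i^T\tilde A_i)\tilde A_i^\dagger. \tag{3}
$$

The new error is

$$
e^+=e-\bar\eta\,e\sum_{i=1}^{n-1}c_iP_Y(A_i^TA_i)+O(\eta^2\|e\|^2). \tag{4}
$$

These estimates are uniform in the batch, because $Y$ ranges over a compact set. Define

$$
K(W)=\sum_{i=1}^{n-1}c_iP(A_i^TA_i).
$$

**Theorem 1.** *Let $W_*$ be a regular exact fit. If all eigenvalues of $K(W_*)$ have positive real part, then $W_*$ is attracting. If one has negative real part, then $W_*$ is repelling.*

*Proof.* In the first case, Lyapunov's equation gives an inner product, with norm $|\cdot|$, and $\gamma>0$ such that $\langle e,eK(W)\rangle\ge2\gamma|e|^2$ on a small ball around $W_*$. By (4), for small $\eta$ we have $\mathbb E|e^+|\le(1-\gamma\eta)|e|$ on this ball. If $\tau$ is the exit time, then

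$$
\mathbb E\big[|e_k|\mathbf 1_{k<\tau}\big]\le(1-\gamma\eta)^k|e_0|.
$$

Each step has length $O(\eta|e_k|)$. So the expected path length up to time $\tau$ is $O(|e_0|)$, uniformly in $\eta$. By Markov's inequality, the exit probability tends to zero as the start tends to $W_*$. On the event $\tau=\infty$, the sum $\sum_k(1-\gamma\eta/2)^{-k}|e_k|$ is almost surely finite. This gives linear convergence.

In the second case, write (3) as $\Delta W=\eta G_Y(W)+O(\eta^2)$, where the maps $G_Y$ are uniformly bounded and Lipschitz near $W_*$. By the inequalities of Doob and Gronwall, as $\eta\to0$ the iterates follow $\dot W=\mathbb E\,G_Y(W)$ in probability, uniformly on bounded time intervals. Along this flow, $\dot e=-eK(W)$.

Split $e=e_u+e_s$, where $e_u$ belongs to the eigenvalues of $K(W_*)$ with negative real part and $e_s$ to the others. For suitable Euclidean norms and some $\gamma>0$, on a small ball we have

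$$
\tfrac d{dt}|e_u|\ge4\gamma|e_u|-\gamma|e_s|,\qquad \tfrac d{dt}|e_s|\le\gamma(|e_u|+|e_s|).
$$

So the cone $|e_s|<|e_u|$ is invariant, and in it $|e_u|$ grows exponentially until the flow leaves the ball. Varying $W^{n-1}$ gives starting points in this cone arbitrarily close to $W_*$. $\square$

In the second case, the mean linearized step $I-\bar\eta K(W_*)$ has spectral radius greater than one for every $\eta>0$.

## Stability of LPOM

Each $P(M)$ is similar to an average of orthogonal projections, so its spectrum lies in $[0,1]$. Instability can therefore come only from adding the contributions of different layers. The proofs for this section are in the Supplementary Material.

### Linear Networks

We call LPOM *stable* if every regular exact fit is attracting. A random vector $x$ is *angular Gaussian* if the line $\mathbb Rx$ has the same law as the line through an $\mathcal N(0,\Sigma)$ vector, for some $\Sigma\succ0$ (Tyler 1987).

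**Theorem 2.** *Consider the linear network above, with at least two hidden layers and any $\mu_i>0$. Let a batch consist of $b$ independent copies of $x\in\mathbb R^d$, where $x\ne0$ almost surely and the support of $x$ spans $\mathbb R^d$.*

*(a) If the batch spans $\mathbb R^d$ almost surely, then LPOM is stable.*

*(b) If $b=d-1$, then LPOM is stable if and only if the batch almost surely spans a hyperplane and, with $\nu$ its unit normal,*

$$
\|y\|_\nu=\exp\mathbb E\log|\nu^Ty|
$$

*is a norm on $\mathbb R^d$.*

*(c) If $b\le d-2$, then LPOM is stable if and only if $x$ is angular Gaussian.*

*When the condition in (b) or (c) fails, a nonempty relatively open set of regular exact fits is repelling.*

Case (a) applies when $b\ge d$ and $x$ has a density. The condition in (c) holds for centered elliptical laws. It fails for every finitely supported law and every law with nonnegative entries.

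The condition in (b) is strictly weaker. Let $b=1$ and let $x$ have independent standard Cauchy coordinates. For $d=2$, the function $\|y\|_\nu$ is a multiple of $\|y\|_1$, so LPOM is stable. For $d\ge3$ it is not.

Two hidden layers are needed. With only one, $K=c_1P(I)+c_2P(A_2^TA_2)$. If the law of $x$ is invariant under signed permutations of the coordinates, then $P(I)$ is a positive multiple of $I$, and LPOM is stable.

### ReLU Networks

We now sample each batch without replacement from a finite training set.

**Theorem 3.** *Let $b<d$. Suppose that $x_1,\dots,x_m$ span $\mathbb R^d$, that any $b$ of them are linearly independent, and that their labels are $Tx_s>0$. Let each batch be a uniformly random subset of size $b$. Then, for any $\mu_i>0$, a ReLU network with at least two hidden layers, all of width at least $d$, has a nonempty relatively open set of repelling exact fits.*

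When $m=d$, this covers arbitrary positive labels. The negative eigenvalue comes from the inequality $\mathbb E[\zeta]\,\mathbb E[1/\zeta]>1$ for a nonconstant positive $\zeta$. Here $\zeta$ compares the volumes that two hidden layers assign to the same batch.

### Sigmoid Networks

The networks above have many exact fits, and some of them may be attracting. In the next example there is only one, and the penalties are fixed and arbitrary. Let $\sigma(y)=1/(1+e^{-y})$.

**Theorem 4.** *For every $m\ge2$ there is $\varepsilon\in(0,1)$ with the following property. Take the network $x\mapsto\sigma(w_2\sigma(w_1x))$, inputs $x_1=1$ and $x_2,\dots,x_m\in(0,\varepsilon]$, and labels generated by $w_*=(-1,1)$. Then the training loss tends to zero along a sequence of weights only if that sequence tends to $w_*$. Moreover, for all penalties $\mu_2,\mu_3>0$:*

*(a) Full-batch LPOM converges linearly to $w_*$ from all nearby points.*

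*(b) With uniformly random batches of any fixed size $1\le b<m$, there is a ball around $w_*$ that LPOM leaves almost surely from every starting point other than $w_*$.*

*Consequently, from any initialization, almost surely the mini-batch iterates either hit $w_*$ exactly or have a training loss that does not tend to zero.*

### Comparison with SGD

Suppose that $(X^i)^\dagger$ in (3) is replaced by $(X^i)^T\Lambda_i$, with fixed matrices $\Lambda_i\succ0$. Then $K$ becomes

$$
b\,\mathbb E[xx^T]\sum_ic_iA_i^T\Lambda_iA_i.
$$

This is a product of two positive definite matrices, so its eigenvalues are positive. For bounded inputs the proof of Theorem 1 applies, and every regular exact fit is attracting. To first order in $\eta$, the choice $\Lambda_i=I$ is SGD with layer-wise learning rates. The instability is therefore caused by computing each layer's preconditioner from the batch that it is about to fit.

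## Conclusions

We have determined when mini-batch LPOM is stable at the regular exact fits of a deep linear network. For batches of size at most $d-2$, stability characterizes Gaussian directions. Repelling fits also occur for ReLU networks, and the only solution of a sigmoid network can be unstable for all penalties.

Our results concern exact inner solves and networks with a scalar output and no biases. The repelling fits constructed for Theorems 2 and 3 can have ill-conditioned hidden layers, and we do not estimate how often training from a random start meets them. That question, and the effect of truncating the inner iterations, remain open.

## References

Alonso, N.; Millidge, B.; Krichmar, J.; and Neftci, E. 2022. A theoretical framework for inference learning. arXiv:2206.00164.

Carreira-Perpiñán, M., and Wang, W. 2014. Distributed optimization of deeply nested systems. In *AISTATS*.

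Choromanska, A., et al. 2019. Beyond backprop: Online alternating minimization with auxiliary variables. In *ICML*.

Eaton, M. L. 1986. A characterization of spherical distributions. *J. Multivariate Anal.* 20.

Goldshlager, G.; Hu, J.; and Lin, L. 2026. A sketch-and-project analysis of subsampled natural gradient algorithms. In *ICML*. arXiv:2508.21022.

Gu, F.; Askari, A.; and El Ghaoui, L. 2020. Fenchel lifted networks: A Lagrange relaxation of neural network training. In *AISTATS*. arXiv:1811.08039.

Hardin, C. D. 1982. On the linearity of regression. *Z. Wahrsch. Verw. Gebiete* 61.

Jordan, P., and von Neumann, J. 1935. On inner products in linear, metric spaces. *Ann. of Math.* 36.

Kakutani, S. 1939. Some characterizations of Euclidean space. *Japan. J. Math.* 16.

Kalton, N. J.; Koldobsky, A.; Yaskin, V.; and Yaskina, M. 2007. The geometry of $L_0$. *Canad. J. Math.* 59.

Li, J.; Fang, C.; and Lin, Z. 2019. Lifted proximal operator machines. In *AAAI*. arXiv:1811.01501.

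Li, J.; Xiao, M.; Fang, C.; Dai, Y.; Xu, C.; and Lin, Z. 2022. Training neural networks by lifted proximal operator machines. *IEEE Trans. Pattern Anal. Mach. Intell.* 44.

Lorenz, D. A.; Rose, S.; and Schöpfer, F. 2018. The randomized Kaczmarz method with mismatched adjoint. *BIT Numer. Math.* 58.

Nayak, N., et al. 2026. Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756.

Sidel'nikov, V. M. 1974. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Mat. Sbornik* 95.

Tyler, D. E. 1987. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74.

Zach, C., and Estellers, V. 2019. Contrastive learning for lifted networks. In *BMVC*.

Zeng, J.; Lau, T. T.-K.; Lin, S.; and Yao, Y. 2019. Global convergence of block coordinate descent in deep learning. In *ICML*.

Zhang, Z., and Brand, M. 2017. Convergent block coordinate descent for training Tikhonov regularized deep neural networks. In *NeurIPS*.

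## Supplementary Material

### Proof of Theorem 2: Sufficiency

By Theorem 1, it suffices to show that every positive combination of matrices $P(M)$ has its spectrum in the open right half-plane.

In case (a), $P(M)=I$.

In case (b), $I-P_Y(M)=M^{-1}\nu\nu^T/(\nu^TM^{-1}\nu)$. For $y\sim\mathcal N(0,M^{-1})$ and invertible $G$,

$$
\mathbb E\log\|Gy\|_\nu=\tfrac12\mathbb E\log(\nu^TGM^{-1}G^T\nu)+\text{const}.
$$

A norm is Lipschitz and almost everywhere differentiable, so we may differentiate at $G=I$. This gives

$$
I-P(M)=\mathbb E\,\frac{y\,(\nabla\|y\|_\nu)^T}{\|y\|_\nu}.
$$

If $\|z\|_\nu=1$ and the functional $\ell$ has dual norm one, then

$$
|\ell((I-P(M))z)|\le\mathbb E\big[|\ell(y)|/\|y\|_\nu\big]<1.
$$

So all the matrices $I-P(M)$ are strict contractions in the same norm. Every convex combination of the $P(M)$ therefore has its spectrum in the disc $|\lambda-1|<1$.

In case (c), the matrix $\Sigma^{-1/2}P(M)\Sigma^{1/2}$ is the mean projection for standard Gaussian inputs and the metric $\Sigma^{1/2}M\Sigma^{1/2}$. So we may take $\Sigma=I$. Then $P(M)$ commutes with the reflection along each eigenvector of $M$, and hence is diagonal in an orthonormal eigenbasis of $M$. It is also a product of two positive definite matrices. Thus every $P(M)$ is symmetric positive definite, and so is every positive combination.

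### Proof of Theorem 2: Necessity

Let $b<d$. We use the following property.

**(S)** For all $M,M'\succ0$ and $s,t>0$, every eigenvalue of $sP(M)+tP(M')$ has nonnegative real part.

**Lemma 1.** *If (S) fails, then a nonempty relatively open set of regular exact fits is repelling.*

*Proof.* Let $M,M',s,t$ violate (S). Choose $A_2$ with Gram matrix $M$ and $A_3,\dots,A_{n-1}$ with Gram matrix $M'$. Put $A_n=T$ and $W^i=A_{i+1}A_i^\dagger$. This is a regular exact fit, with $B_i=TA_i^\dagger\ne0$ and

$$
K=c_1P(I)+c_2P(M)+(c_3+\dots+c_{n-1})P(M').
$$

Rescaling $A_2$ and $A_3$ gives $c_1$ and $c_2$ any positive values and changes nothing else in this formula. Take $c_2/(c_3+\dots+c_{n-1})=s/t$ and $c_1$ small. Theorem 1 and the continuity of $K$ finish the proof. $\square$

From now on we assume (S), and we derive the conditions in (b) and (c). Define

$$
\Psi(M)=\tfrac12\mathbb E\log\det(Y^TMY),\qquad\text{so that}\qquad\nabla\Psi(M)=\tfrac12P(M)M^{-1}.
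$$

**Lemma 2.** *The set $\{P(M):M\succ0\}$ is bounded.*

*Proof.* Let $K=P(M)+P(M')$. Its eigenvalues have nonnegative real parts, so $\operatorname{tr}K^2\le(\operatorname{tr}K)^2\le4b^2$. Each summand has real spectrum, and hence

$$
\operatorname{tr}\big(P(M)P(M')\big)\le2b^2.
$$

Suppose that $\|P(M_k)\|\to\infty$. A limit point $Z\ne0$ of $P(M_k)/\|P(M_k)\|$ is nilpotent, and $\operatorname{tr}(ZP(M))\le0$ for all $M$. For $M_t=e^{tZ^T}e^{tZ}$ we obtain

$$
\tfrac d{dt}\Psi(M_t)=\operatorname{tr}(ZP(M_t))\le0.
$$

Thus $\mathbb E\log p_Y(t)\le0$ for $t\ge0$, where $p_Y(t)=\det(Y^TM_tY)$. This is a polynomial of bounded degree with $p_Y(0)=1$.

Factoring a polynomial $p$ into linear terms shows that

$$
\frac1R\int_0^R\log|p(t)|\,dt\ge\log\max_{[0,R]}|p|-C,
$$

where $C$ depends only on the degree. So $\mathbb E\log\max_{[0,R]}p_Y\le C$ for all $R$. By monotone convergence, $p_Y$ is almost surely bounded on $[0,\infty)$. It is the sum of the squared maximal minors of $e^{tZ}Y$, so these polynomials are all constant. Hence the span of the batch is almost surely $Z$-invariant.

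Choose a basis of $\mathbb R^d$ from the support of $x$. Failure of invariance is an open condition on independent $b$-tuples, so any $b$ basis vectors span a $Z$-invariant subspace. Since $b<d$, intersecting these subspaces shows that each basis vector is an eigenvector of $Z$. Nilpotency gives $Z=0$, a contradiction. $\square$

Let $\mathcal C$ be the closure of $\{P(M)\}$. It is compact, and (S) extends to pairs of its elements.

For $V\in\mathbb R^{d\times b}$ of rank $b$, put $\psi_\epsilon(V)=\Psi(VV^T+\epsilon I)$. Let $\psi(V)$ be its decreasing limit as $\epsilon\downarrow0$. We have

$$
\nabla\psi_\epsilon(V)=P(VV^T+\epsilon I)\,V(V^TV+\epsilon I)^{-1}. \tag{5}
$$

**Lemma 3.** *The function $\psi$ is finite and locally Lipschitz. No proper subspace contains $x$ with positive probability.*

*Proof.* By Lemma 2, the gradients (5) are locally bounded, uniformly in $\epsilon$. The matrices of rank $b$ form a connected set. Also, $\psi$ is finite somewhere, because its mean over a standard Gaussian $V$ is finite. This proves the first claim. It follows that, for every $V$, the map $V^T$ is almost surely injective on the span of the batch.

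Suppose that a proper subspace $H$ has positive probability, and choose one of least dimension $k\ge1$. With positive probability, the batch lies in $H$ and spans a space of dimension $\min(k,b)$. If $k\ge b$, choose $V$ with one column orthogonal to $H$. If $k<b$, choose $V$ with all columns orthogonal to a nonzero vector of $H$. Either choice contradicts injectivity. $\square$

In particular, $Y$ has $b$ columns almost surely. Define

$$
N(V)=e^{\psi(V)}=\exp\mathbb E\log|\det(V^TY)|,
$$

with $N(V)=0$ when $V$ has rank less than $b$. Then $N(VR)=|\det R|\,N(V)$ for square $R$.

**Lemma 4.** *Let $Q$ have range $\Gamma$, with $\dim\Gamma\ge b$. Let $K_\Gamma\in\mathcal C$ be a limit point of $P(QQ^T+\epsilon I)$ as $\epsilon\downarrow0$. Then $K_\Gamma^T$ has range $\Gamma$, and its restriction to $\Gamma$ has positive eigenvalues. This restriction is the identity if $\dim\Gamma=b$.*

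*Proof.* Use blocks for $\Gamma\oplus\Gamma^\perp$, so that $M=QQ^T+\epsilon I=\operatorname{diag}(G+\epsilon I,\epsilon I)$ with $G\succ0$. Since $P(M)M^{-1}$ is symmetric, Lemma 2 gives

$$
P_{12}=\epsilon(G+\epsilon I)^{-1}P_{21}^T\to0.
$$

The diagonal blocks of $P_Y(M)$ are uniformly bounded, because $M^{1/2}P_Y(M)M^{-1/2}$ is an orthogonal projection. The upper block $Y_1$ of $Y$ has rank $b$ almost surely. Dominated convergence gives

$$
P_{22}\to0,\qquad P_{11}\to\mathbb E\big[Y_1(Y_1^TGY_1)^{-1}Y_1^T\big]G.
$$

The expectation is positive definite by Lemma 3. It equals $G^{-1}$ when $Y_1$ is square. $\square$

By (5) and Lemma 4, every limit point $U$ of $\nabla\psi_\epsilon(V)$ satisfies

$$
UV^T\in\mathcal C,\qquad V^TU=I. \tag{6}
$$

The next lemma is elementary and does not use (S).

**Lemma 5.** *Let $V=(V_0,v)$ and $V'=(V_0,v')$. Suppose that $V^TU=V'^TU'=I$, and let $u,u'$ be the last columns of $U,U'$. If $(v^Tu')(v'^Tu)>1$, then $UV^T+U'V'^T$ has a negative eigenvalue.*

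*Proof.* The space $\ker V_0^T$ contains $u$ and $u'$, and the matrix acts on it as $uv^T+u'v'^T$. Its nonzero eigenvalues there are those of

$$
\begin{pmatrix}1&v^Tu'\\v'^Tu&1\end{pmatrix},
$$

which has negative determinant. $\square$

**Lemma 6.** *Let $V_0\in\mathbb R^{d\times(b-1)}$ have rank $b-1$. Then $v\mapsto N(V_0,v)$ is a norm on $\mathbb R^d/\operatorname{range}V_0$. Moreover, every subspace $\Gamma$ of dimension $b+1$ has a complement $\Gamma^\circ$ such that*

$$
N(V_0,v+w)\ge N(V_0,v) \tag{7}
$$

*whenever the columns of $(V_0,v)$ lie in $\Gamma$ and $w\in\Gamma^\circ$.*

*Proof.* Let $(V_0,v,w)$ have independent columns, and put $f(t)=\psi(V_0,v+tw)$. Let $\mathcal H(t)$ be the set of limit points of $\frac d{dt}\psi_\epsilon(V_0,v+tw)$. These sets are nonempty and locally bounded. Each element has the form $w^Tu$, where $u$ is the last column of a matrix $U$ as in (6).

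Take $t_2-t_1=\tau>0$ and $h_j\in\mathcal H(t_j)$. Lemma 5 and (S) give $(1+\tau h_1)(1-\tau h_2)\le1$, that is,

$$
h_2-h_1\ge-\tau h_1h_2. \tag{8}
$$

So $\mathcal H(t)+Ct$ is locally monotone for some $C$, and $\mathcal H(t)$ is a single point outside a countable set. By dominated convergence, this point equals $f'(t)$ almost everywhere.

It follows that $f''$ is a measure with nonnegative singular part. By (8), its absolutely continuous part is at least $-f'^2$. Hence $(e^f)''=e^f(f''+f'^2)\ge0$. Together with homogeneity and Lemma 3, this proves the first claim.

For the second, let $\Gamma^\circ=\ker K_\Gamma^T$, which is a complement of $\Gamma$ by Lemma 4. We may assume that $(V_0,v)$ has rank $b$ and that $w\ne0$. Take $V=(V_0,v+tw)$ and $U$ as in (6).

The matrix $K_\Gamma^T+sVU^T$ preserves $\Gamma\oplus\mathbb Rw$. At $s=0$, its restriction has a simple eigenvalue zero with eigenvector $w$. The left eigenvector is the functional $\kappa$ with $\kappa|_\Gamma=0$ and $\kappa(w)=1$. The derivative of this eigenvalue at $s=0$ is

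$$
\kappa(VU^Tw)=t\,u^Tw.
$$

By (S), it is nonnegative. Thus $tf'(t)\ge0$ almost everywhere, which gives (7). $\square$

For $R\in\mathbb R^{(b+1)\times b}$, let $\omega(R)\in\mathbb R^{b+1}$ be the cross product of its columns. Let $Q\in\mathbb R^{d\times(b+1)}$ have full column rank. Two matrices $R$ with the same nonzero cross product differ by a factor of determinant one, so $N(QR)$ depends only on $\omega(R)$. Any two vectors of $\mathbb R^{b+1}$ can be written as $\omega(R_0,r)$ and $\omega(R_0,r')$ with a common $R_0$. By Lemma 6, $N(QR)$ is therefore a norm of $\omega(R)$.

If $b=d-1$, take $Q=I$. The Cauchy–Binet formula gives $N(R)=\|\omega(R)\|_\nu$. This proves necessity in (b).

For (c) we use two classical theorems. A norm that satisfies the parallelogram law is Euclidean (Jordan and von Neumann 1935). A real normed space of dimension at least three is Euclidean if every two-dimensional subspace is the range of a linear projection of norm one (Kakutani 1939).

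**Lemma 7.** *If $b\le d-2$, then $N(V)^2=\det(V^T\Sigma V)$ for some $\Sigma\succ0$.*

*Proof.* The quotient in Lemma 6 has dimension $d-b+1\ge3$. Each of its planes is the image of some $\Gamma\supset\operatorname{range}V_0$. By (7), the projection onto this plane along the image of $\Gamma^\circ$ has norm one. Kakutani's theorem shows that $N^2$ is a quadratic form in each column separately. In particular, it is a polynomial.

Let $Q=(q_1,\dots,q_{b+1})$ be a basis of $\Gamma$. The norm $\omega(R)\mapsto N(QR)$ now satisfies the parallelogram law. So $N(QR)^2=\omega(R)^TE_Q\,\omega(R)$ for some $E_Q\succ0$. The unique positive definite matrix with adjugate $E_Q$ is

$$
G_Q=(\det E_Q)^{1/b}E_Q^{-1},
$$

and Cauchy–Binet gives $N(QR)^2=\det(R^TG_QR)$. Thus $\Gamma$ has a unique inner product $g_\Gamma$ whose $b$-dimensional volume is $N$. Its Gram matrix $G_Q$ is a smooth function of the values $N(QR)^2$ at finitely many fixed $R$.

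We claim that $g_\Gamma(q_1,q_1)=(G_Q)_{11}$ does not depend on $q_2,\dots,q_{b+1}$. Moving one of these vectors within $\Gamma$ does not change it. If we move one in a direction $w\in\Gamma^\circ$, then every column of $QR$ moves by a multiple of $w$. By (7), applied to each column, the derivative of $N(QR)^2$ is zero. Hence the derivative of $G_Q$ is zero.

So the gradient of $(G_Q)_{11}$ in $(q_2,\dots,q_{b+1})$ vanishes. Since $b+1<d$, the tuples that complete $q_1$ to an independent family form a connected set. This proves the claim.

The value $g_\Gamma(v,v)$ therefore depends only on $v$, and it is a positive definite quadratic form on every plane. By the parallelogram law, it equals $v^T\Sigma v$ for some $\Sigma\succ0$. $\square$

It remains to pass from the batch to a single sample.

**Lemma 8.** *If $N(V)^2=\det(V^T\Sigma V)$, then $x$ is angular Gaussian.*

*Proof.* Replace $x$ by $\Sigma^{-1/2}x/\|\Sigma^{-1/2}x\|$. Then $\psi(V)=\frac12\log\det(V^TV)+\text{const}$, as for uniform inputs on the sphere. For a standard Gaussian $G\in\mathbb R^{d\times b}$,

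$$
\Psi(M)=\mathbb E_G\,\psi(M^{1/2}G)+\text{const},\qquad\Psi(I)=0.
$$

So $\Psi$ is the same as for uniform inputs. For a unit vector $v$,

$$
\lim_{t\uparrow1}\Psi(I-tvv^T)=\mathbb E\log\operatorname{dist}\big(v,\operatorname{span}(x_1,\dots,x_b)\big).
$$

This expectation has its uniform value for every $v$, and hence also when $v$ is a further independent sample $x_0$.

Let $\vartheta_k$ be the angle between the projections of $x_0$ and $x_k$ onto $\operatorname{span}(x_1,\dots,x_{k-1})^\perp$. Then

$$
\mathbb E\log\operatorname{dist}\big(x_0,\operatorname{span}(x_1,\dots,x_b)\big)=\sum_{k=1}^b\mathbb E\log\sin\vartheta_k. \tag{9}
$$

Given $x_1,\dots,x_{k-1}$, the two normalized projections $z,z'$ are independent and identically distributed. For such a pair,

$$
\mathbb E\log\sin\angle(z,z')=-\sum_{j\ge1}\frac{\mathbb E(z^Tz')^{2j}}{2j}=-\sum_{j\ge1}\frac{\|\mathbb E\,z^{\otimes2j}\|^2}{2j}.
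$$

Averaging over rotations is an orthogonal projection on tensors. It sends $\mathbb E\,z^{\otimes2j}$ to the corresponding moment of the uniform law. So the expression above is at most its uniform value, which is finite. Equality holds only if all even moments are uniform.

Each term of (9) is thus at most its uniform value, while the sum equals its uniform value. Equality for $k=1$ shows that $x$ has the even moments of the uniform law. These moments determine the law of the line $\mathbb Rx$. $\square$

This proves necessity in (c). Lemma 1 gives the last assertion of Theorem 2.

### Proof of Theorem 3

Consider an exact fit at which all pre-activations of all samples are positive. For ReLU, $D(x,y)\ge\frac12(x-\max(y,0))^2$, and $D(x,y)=\frac12(x-y)^2$ when $x,y>0$.

For nearby weights, the forward pass has a small objective value. So for $\eta\le1$, every minimizer over the activations is close to the forward pass, and it coincides with the minimizer for the linear network. The weight problems are convex, and near the current weights they agree with those of the linear network. The two iterations therefore coincide near the fit.

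Theorem 1 and the construction in Lemma 1 hold for any distribution of batches. It thus suffices to violate (S) with Gram matrices of injective maps whose rows lie in the open cone

$$
\Omega=\{v:v^Tx_s>0\text{ for all }s\}.
$$

This cone contains $T^T$. Square maps suffice, because splitting a row $v^T$ into two rows $v^T/\sqrt2$ preserves the Gram matrix.

Choose $V=(V_0,v)$ with columns in $\Omega$ such that $V^TY$ is invertible for every batch. Let $z_Y$ be the last column of $Y(V^TY)^{-1}$. It lies in the span of the batch, and $v^Tz_Y=1$. Since the samples span $\mathbb R^d$ and $b<d$, the spans of all batches have zero intersection. So $z_Y$ is not constant.

Choose $v'\in\Omega$ near $v$ such that $\zeta=v'^Tz_Y$ is positive and nonconstant. Put

$$
V'=(V_0,v'),\qquad U=\mathbb E[Y(V^TY)^{-1}],\qquad U'=\mathbb E[Y(V'^TY)^{-1}].
$$

The last columns of $U$ and $U'$ are $u=\mathbb E[z_Y]$ and $u'=\mathbb E[z_Y/\zeta]$. Therefore

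$$
(v'^Tu)(v^Tu')=\mathbb E[\zeta]\,\mathbb E[1/\zeta]>1.
$$

By Lemma 5, $UV^T+U'V'^T$ has a negative eigenvalue.

Complete the columns of $V$ to a basis by vectors $w_j$. Let the rows of $A_\epsilon$ be the columns of $V$ together with the vectors $v+\epsilon w_j$. For small $\epsilon>0$, this matrix is invertible and its rows lie in $\Omega$. Also, $A_\epsilon^TA_\epsilon\to VGV^T$ for some $G\succ0$, so $P(A_\epsilon^TA_\epsilon)\to UV^T$. The same construction applies to $V'$. For small $\epsilon$, the two Gram matrices violate (S). $\square$

### Proof of Theorem 4

*Uniqueness.* If the loss tends to zero, then $w_2\sigma(w_1x_s)\to\sigma(-x_s)$ for all $s$. So the ratio $\sigma(w_1x_2)/\sigma(w_1)$ tends to its value at $w_1=-1$. This ratio is at most one for $w_1\ge0$. For $w_1<0$, its logarithmic derivative is $x_2\sigma(-w_1x_2)-\sigma(-w_1)<0$. Hence $w_1\to-1$, and then $w_2\to1$.

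*Linearization.* Put

$$
h_s=\sigma(-x_s),\qquad\alpha_s=\sigma'(-x_s),\qquad\beta_s=\sigma'(h_s),\qquad g_s=(\alpha_sx_s,h_s)^T.
$$

The numbers $h_s,\alpha_s,\beta_s$ lie in $[1/6,1/2]$. Write the activations of sample $s$ as

$$
X_s^2=\sigma(w_1x_s+p_s),\qquad X_s^3=\sigma(w_2X_s^2+q_s).
$$

Here $D(x,y)$ is the relative entropy between the Bernoulli laws with means $x$ and $\sigma(y)$. With $\rho_s=g_s^T(w-w_*)$, the second-order expansion of the objective for sample $s$ is

$$
\tfrac12\beta_s^2(\rho_s+\alpha_sp_s+q_s)^2+\tfrac12\mu_2\alpha_sp_s^2+\tfrac12\mu_3\beta_sq_s^2.
$$

For $w$ near $w_*$, every global minimizer is near $p_s=q_s=0$, because the forward pass has a small objective value. By the implicit function theorem, the minimizer is unique and smooth in $w$. To first order,

$$
p_s=-\frac{\rho_s}{\mu_2Z_s},\qquad q_s=-\frac{\rho_s}{\mu_3\beta_sZ_s},\qquad Z_s=\frac1{\beta_s^2}+\frac{\alpha_s}{\mu_2}+\frac1{\mu_3\beta_s}.
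$$

For a batch $S$, the new weights are the unique solutions of

$$
\sum_{s\in S}x_s\big(\sigma(w_1^+x_s)-X_s^2\big)=0,\qquad\sum_{s\in S}X_s^2\big(\sigma(w_2^+X_s^2)-X_s^3\big)=0.
$$

So the iteration is smooth near $w_*$. Its Jacobian there is $I-H_S$, where

$$
H_S=\Lambda_S^{-1}\sum_{s\in S}\frac{g_sg_s^T}{Z_s},\qquad\Lambda_S=\sum_{s\in S}\operatorname{diag}(\mu_2\alpha_sx_s^2,\ \mu_3\beta_sh_s^2).
$$

By Cauchy–Schwarz, $g_sg_s^T/Z_s\prec\Lambda_{\{s\}}$. Hence the eigenvalues of $H_S$ lie in $[0,1)$. For the full batch they are positive, since the vectors $g_s=h_s(x_s\sigma(x_s),1)^T$ span $\mathbb R^2$. This proves (a).

*Growth in a cone.* Let $b<m$. Put

$$
a_s=\frac{\alpha_s}{\mu_2Z_s},\qquad c_s=\frac1{\mu_3\beta_sZ_s},\qquad a=\max_sa_s,\qquad c=\max_sc_s.
$$

The $Z_s$ differ by a factor of at most $9$, so $a_s\ge a/27$ and $c_s\ge c/27$. Since $a_s+c_s<1$, we have $a,c<1$ and $\min(a,c)\le27/28$.

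Let $\xi=\max_{s\in S}x_s$. The entries of $H_S$ satisfy

$$
H_{11}\le a,\qquad H_{22}\le c,\qquad H_{12}\ge\kappa a/\xi,\qquad H_{21}\ge\kappa c\,\xi,
$$

where $\kappa>0$ depends only on $m$. In the coordinates $(u,v)=(w_1+1,\,1-w_2)$, the Jacobian is

$$
J_S=\begin{pmatrix}1-H_{11}&H_{12}\\H_{21}&1-H_{22}\end{pmatrix}.
$$

It is invertible and has positive entries.

For $uv>0$, let $r=u/v$ and $\Phi=a^{-1}\log|u|+c^{-1}\log|v|$. Under $J_S$, the increment of $\Phi$ is at least

$$
f_a\Big(\frac\kappa{\xi r}\Big)+f_c(\kappa\xi r),\qquad\text{where}\quad f_t(z)=\frac{\log(1-t+tz)}t.
$$

By concavity, $f_t(z)$ is non-increasing in $t\in(0,1]$, so $f_t(z)\ge\log z$. For $t\le27/28$, treating $z\ge1$ and $z\le1$ separately gives

$$
f_t(z)\ge\log z+\tfrac1{27}|\log z|-\tfrac{28}{27}\log28.
$$

The increment of $\Phi$ is therefore at least $\frac1{27}|\log(\xi r)|-C_m$, where $C_m$ depends only on $m$.

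Each of the events $\xi=1$ and $\xi\le\varepsilon$ has probability at least $1/m$. For any $r$, the bound $|\log(\xi r)|\ge\frac12\log(1/\varepsilon)$ holds throughout one of them. So the mean increment is at least

$$
\frac{\log(1/\varepsilon)}{54m}-C_m\ge2, \tag{10}
$$

once $\varepsilon$ is small. This choice depends on neither $b$ nor the penalties.

Choose $R$ such that every $J_S$ maps the nonzero vectors with $uv\ge0$ into the interior of the cone $\mathcal K=\{1/R\le u/v\le R\}$. In a sufficiently small ball $\mathcal B$ around $w_*$, the nonlinear iteration maps $\mathcal K\cap\mathcal B$ into $\mathcal K$. There the increments of $\Phi$ are bounded, and their conditional means are at least one.

By the strong law for martingales with bounded increments, $\Phi\to+\infty$ almost surely on the event of staying in $\mathcal K\cap\mathcal B$. But $\Phi$ is bounded above on that set. Hence iterates that enter $\mathcal K$ leave $\mathcal B$ almost surely.

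*Entering the cone.* The matrices $J_S$ cannot all have the same left Perron vector $\ell>0$. Otherwise, since their Perron roots are at most one, $\ell^T(u,v)^T$ would be non-increasing along every positive orbit of the linearized iteration. Then $\Phi$ would be bounded above, contrary to (10).

So every $z\ne0$ has nonzero product with the left Perron vector of some $J_S$. By the Perron–Frobenius theorem, a power of this $J_S$ sends $z$ into the interior of $\mathcal K$. By compactness of the unit circle, the powers can be bounded by a fixed $k$.

After shrinking $\mathcal B$, the same holds for the nonlinear maps, and none of them sends a point of $\mathcal B\setminus\{w_*\}$ to $w_*$. Thus, from every such point, the iterates enter $\mathcal K$ or leave $\mathcal B$ within $k$ steps with probability at least $\binom mb^{-k}$. One of these events therefore occurs almost surely, which proves (b).

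Finally, apply (b) at each time, using the Markov property. Almost surely, iterates that never equal $w_*$ lie outside $\mathcal B$ infinitely often. By the first part of the proof, their training loss does not tend to zero. $\square$
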